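# Hidden Arguments and the Expressive Power of Homogeneous Weighted Gradual Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted gradual semantics turns the initial weights of arguments into acceptability degrees. We ask which such maps can be obtained on a set of visible arguments when any number of hidden arguments may be added. We consider the semantics which divide a weight by one plus a positive, symmetric, homogeneous and increasing aggregate of the attackers' degrees. Weights are positive, attacks carry arbitrary non-negative strengths, and a behaviour counts as obtained if it can be reproduced to any accuracy.

We attach to each such semantics a concavity *index* and prove two theorems for every $1\le p\le\infty$. First, a semantics can simulate the $L^p$-based semantics if and only if its index is at least $p$. Second, the behaviours obtained from semantics of index at most $p$ are exactly those for which an explicit system of convex inequalities is solvable, and one semantics obtains all of them. In particular, the $L^p$-based semantics form a strict hierarchy from the h-categorizer to the max-based semantics, which simulates the whole family. We also compute the exact error incurred when an $L^q$ aggregation is imitated by a semantics whose index lies in $[1,q)$. For a sub-family containing the $L^p$-based semantics with $p<\infty$, attack strengths can be replaced by copies of arguments.

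**Keywords** Argumentation · Gradual semantics · Inverse problems · Realisability

## 1 Introduction

Abstract argumentation [1] models a debate as a directed graph of attacks. A weighted gradual semantics combines this graph with an initial weight for each argument and returns numerical acceptability degrees. The best known examples are the weighted h-categorizer, max-based and card-based semantics [2].

The *inverse problem* [3] asks for weights which produce given degrees. Libman, Oren and Yun [4] studied it through *scoring schemes*, the maps from weights to degrees. They showed that any homogeneous and increasing aggregation of attackers gives a convergent semantics which solves four inverse problems. They also singled out a sub-family built from the $L^p$-norms.

The main application proposed in [4] is opponent modelling, and its results assume that the whole graph is known. An opponent may, however, rely on arguments which are never uttered. This raises questions which the four inverse problems do not address. Which scoring schemes can an observer encounter? Can observations refute a semantics, or will some hidden arguments always explain them? Does a new aggregation function produce new behaviour, or can an old one imitate it on a larger graph?

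We study these questions for positive, symmetric, homogeneous and increasing aggregation functions, with no smoothness assumption. As in [4], attacks have arbitrary non-negative strengths. Weights are positive, and simulation always means approximation to any accuracy. Our contributions are as follows, where $1\le p\le\infty$.

- We define the *index* of a semantics and prove that the $L^p$-based semantics can be simulated exactly when the index is at least $p$ (Theorem 4.3).
- We characterise, for any number of visible arguments, the sets of observations which semantics of index at most $p$ can explain. A single semantics explains all of them (Theorem 4.5).
- We deduce that the $L^p$-based semantics form a strict hierarchy. We find the exact error between its levels, and describe each finite level exactly when one argument is visible (Section 5).
- For aggregation functions which accumulate over repeated attackers, including the $L^p$-norms with $p<\infty$, we show that ordinary graphs suffice if visible arguments may be copied (Theorem 6.1).

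The first result gives the $L^p$-based semantics an intrinsic role: among all semantics of index $p$, the $L^p$-based one is the least expressive.

Expressiveness has been studied extensively for extension-based semantics, through realisability [5], translations [6] and input/output behaviour [7]. For gradual semantics, the closest results that we know concern a single evaluation or a fixed graph. Skiba et al. [8] realise one prescribed ranking. Oren and Yun infer attacks from one vector of weights and degrees, with no hidden arguments [9], and elicit weights from intervals of degrees [10]. Kampik et al. [11] change some weights of a given graph to reach a desired ordering. Theorem 5.4 of [4] compares the images of the $L^p$-based schemes on a fixed graph, but not the schemes themselves.

Several of our tools come from other areas. The fact that maxima and minima generate all Lipschitz functions rests on McShane's formula [12], and the same lattice idea underlies the universal networks of Anil, Lucas and Grosse [13]. Second-order obstructions independent of depth are known for norm-constrained ReLU networks [14, 15]. Our index is a two-sided version of $p$-concavity in Banach lattices [16]. Theorem 4.3 resembles the theorems of Krivine [17] and Maurey and Pisier [18], which find $\ell^p$ at a critical exponent, although we do not use them. When the simulating semantics is itself $L^q$-based with $q<\infty$, the positive half of Theorem 4.3 can also be derived from the theory of operator means [19]. Theorem 4.5 is in the spirit of Afriat's theorem on revealed preference [20].

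Section 2 fixes the family of semantics, and Section 3 introduces hidden arguments and our two problems. Section 4 contains the main theorems. Sections 5 and 6 apply them to the $L^p$-based semantics and to new semantics on ordinary graphs, and Section 7 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Background

Write $\mathbb P=(0,\infty)$ and $\mathbf 1=(1,\dots,1)$. Powers, logarithms and the order $\preceq$ apply to vectors coordinatewise, and $x\wedge y$ is the coordinatewise product. Arguments are numbered $1,\dots,n$. The spaces of weights and of scores are $W=X=(0,1]^n$, and a **scoring scheme** is a function $\sigma\colon W\to X$. These are the notions of [4], restricted to positive weights.

**Definition 2.1.** Let $\mathcal H_m$ be the set of functions $\psi\colon\mathbb P^m\to\mathbb P$ which are increasing ($x\preceq y$ implies $\psi(x)\le\psi(y)$) and homogeneous ($\psi(tx)=t\psi(x)$ for $t>0$). An **aggregator** is a sequence $\phi=(\phi_m)_{m\ge1}$ of symmetric functions $\phi_m\in\mathcal H_m$ with $\phi_1(t)=t$.

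**Definition 2.2.** Let $A=(a_{i,j})$ be a non-negative square matrix. We say that $j$ attacks $i$ with **strength** $a_{i,j}$ if $a_{i,j}>0$. If the attackers of $i$ are $j_1,\dots,j_m$, set
$$f_i(x)=\phi_m(a_{i,j_1}x_{j_1},\dots,a_{i,j_m}x_{j_m}),$$
and set $f_i=0$ if there are none. The semantics $\Sigma_\phi$ assigns to $A$ the scheme $\Sigma_\phi(A)$ sending $w$ to the unique solution of
$$x_i=\frac{w_i}{1+f_i(x)}\qquad(1\le i\le n).$$

Existence and uniqueness follow from [4, Theorem 3.21], once $\phi_m$ is extended to non-negative vectors by $\phi_m(x)=\lim_{\varepsilon\downarrow0}\phi_m(x+\varepsilon\mathbf 1)$. A framework is **ordinary** if every entry of $A$ is $0$ or $1$.

**Example 2.3.** For $1\le p\le\infty$, let $L^p$ be the aggregator $\phi_m(x)=\|x\|_p$. On ordinary frameworks, $p=1$ gives the weighted h-categorizer, $p=2$ the Euclidean-based semantics of [4], and $p=\infty$ the weighted max-based semantics. Finite values of $p$ give compensation semantics of [21].

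For a scheme $\sigma$ with image $D_\sigma$, the four problems of [4] ask for the following.

1. *Inverse:* a function $\operatorname{inv}$ on $X$ such that $\operatorname{inv}(x)\in W$ exactly when $x\in D_\sigma$, and then $\sigma(\operatorname{inv}(x))=x$.
2. *(Topological) reflection:* $\sigma$ is injective (a homeomorphism onto $D_\sigma$).
3. *Projective preference ordering:* every $y\in X$ has a positive multiple in $D_\sigma$.
4. *Radiality:* $tx\in D_\sigma$ whenever $x\in D_\sigma$ and $0<t\le1$.

## 3 Scoring Schemes with Hidden Arguments

### 3.1 Hidden arguments

**Definition 3.1.** Let $A$ be a non-negative matrix of size $n+n'$, where $n'\ge0$, and fix $v\in(0,1]^{n'}$. The first $n$ arguments are **visible** and the others are **hidden**. The map sending $w\in W$ to the first $n$ coordinates of $\Sigma_\phi(A)(w,v)$ is called a **$\phi$-scheme**.

The graph is unrestricted, so cycles may pass through both kinds of argument. One visible argument can now defend another through a hidden one, and the attack on an argument need not be increasing or homogeneous in the visible degrees. The conclusions of [4] nevertheless survive.

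**Proposition 3.2.** *Every $\phi$-scheme solves the inverse, topological reflection, projective preference ordering and radiality problems.*

These four problems therefore do not distinguish between aggregators.

### 3.2 The realisation and simulation problems

**Definition 3.3.** An **observation** is a pair $o=(w^o,x^o)\in W\times X$. Its **attack intensities** are
$$\alpha^o_i=\frac{w^o_i}{x^o_i}-1.$$
A non-empty set $O$ of observations, finite or infinite, is **realised** by $\phi$ if there is a sequence of $\phi$-schemes $\sigma_\nu$ with $\sigma_\nu(w^o)\to x^o$ for all $o\in O$. A scoring scheme is realised if its graph is.

**Problem 3.4.** The **realisation problem** asks which sets of observations are realised.

**Problem 3.5.** We say that $\phi$ **simulates** $\phi'$, written $\phi'\sqsubseteq\phi$, if $\phi$ realises $\Sigma_{\phi'}(A)$ for every $A$. The **simulation problem** asks when this holds.

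**Example 3.6.** An opponent is asked about one argument. For the weights $0.25$, $0.4$ and $1$, she reports the degrees $0.1$, $0.2$ and $0.4$. The attack intensities are $1.5$, $1$ and $1.5$. A self-attack alone cannot explain this, so hidden arguments are needed. In Example 4.7 we find all aggregators which realise these observations.

### 3.3 Terms

Both problems are easier to handle in logarithmic coordinates. For $\psi\in\mathcal H_m$, put $\hat\psi(u)=\log\psi(e^u)$. This function is increasing and satisfies $\hat\psi(u+t\mathbf 1)=\hat\psi(u)+t$. It is therefore 1-Lipschitz, which will always refer to the norm $\|\cdot\|_\infty$. Put also $S(t)=\log(1+e^t)$.

**Definition 3.7.** A **$\phi$-term** is a function built from the variables $u_1,\dots,u_n$ and real constants by finitely many of the operations
$$F+c,\qquad -F,\qquad S(F),\qquad \hat\phi_m(F_1,\dots,F_m).$$
Let $\mathcal C_n(\phi)$ be the set of pointwise limits $\mathbb R^n\to\mathbb R$ of $\phi$-terms, and let $\mathcal C(\phi)=\bigcup_n\mathcal C_n(\phi)$.

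Terms are 1-Lipschitz, so these limits are locally uniform. Hence $\mathcal C(\phi)$ is closed under substitution and under further limits.

**Theorem 3.8.**

*(a) A set $O$ is realised by $\phi$ if and only if the following holds for each $i$: either $\alpha_i^o=0$ for all $o\in O$, or there is $F_i\in\mathcal C_n(\phi)$ with $\alpha^o_i=\exp F_i(\log x^o)$ for all $o\in O$.*

*(b) We have $\phi'\sqsubseteq\phi$ if and only if $\mathcal C(\phi')\subseteq\mathcal C(\phi)$. In particular, $\sqsubseteq$ is transitive.*

## 4 The Index of a Semantics

For $\psi\in\mathcal H_m$ and $r\ne0$, define $\psi^{[r]}\in\mathcal H_m$ by
$$\psi^{[r]}(y)=\psi(y^{1/r})^r.$$

**Definition 4.1.** For $0<p<\infty$, we call $\psi$ **$p$-biconcave** if $\psi^{[p]}$ and $\psi^{[-p]}$ are both concave. The **index** of an aggregator is
$$\operatorname{ind}(\phi)=\inf\{p>0:\text{ every }\phi_m\text{ is }p\text{-biconcave}\},$$
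where $\inf\emptyset=\infty$.

The index can be computed by differentiation. Where it exists, $\pi=\nabla\hat\psi(u)$ is a probability vector which records each attacker's share of the attack. The index measures how quickly these shares can change. Write $\operatorname{Var}_\pi(d)=\sum_j\pi_jd_j^2-(\sum_j\pi_jd_j)^2$.

**Proposition 4.2.**

*(a) A function $\psi\in\mathcal H_m$ is $p$-biconcave if and only if $\hat\psi$ has a Lipschitz gradient and, for almost every $u$ and all $d\in\mathbb R^m$,*
$$|\nabla^2\hat\psi(u)[d,d]|\le p\operatorname{Var}_{\nabla\hat\psi(u)}(d).\tag{1}$$

*(b) $\operatorname{ind}(L^p)=p$ for $1\le p\le\infty$.*

*(c) If $\phi_2(1,0)=1$ and $\phi_2(1,1)\le2$, then $\operatorname{ind}(\phi)\ge1$.*

By (a), every $\phi_m$ is $p$-biconcave whenever $p$ is finite, positive and at least $\operatorname{ind}(\phi)$. Our first main theorem says that this local quantity decides what can be built with arbitrarily large graphs.

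**Theorem 4.3.** *For every aggregator $\phi$ and every $1\le p\le\infty$,*
$$L^p\sqsubseteq\phi\iff p\le\operatorname{ind}(\phi).$$

The construction starts at a single point where concavity fails. Attack strengths keep many hidden arguments operating close to that point, and their small second-order effects accumulate into an $L^p$-norm. For the converse, we show that a form of (1) is inherited by all terms, whatever their size.

We next describe everything which can be realised with a given index. For $x\in\mathbb P^n$, put
$$\bar x=(x_1,\dots,x_n,\ 1/x_1,\dots,1/x_n,\ 1)\in\mathbb P^{2n+1}.$$
The three blocks correspond to attack, defence and constant background.

**Definition 4.4.** Let $1\le p<\infty$. A set $O$ of observations is **$p$-coherent** if its attack intensities are non-negative and, for each $i$, there are probability vectors $\pi^o\in\mathbb R^{2n+1}$, one for each $o\in O$, such that
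$$(\alpha_i^o)^{p/2}\le(\alpha_i^{o'})^{p/2}\sum_{j=1}^{2n+1}\sqrt{\pi_j^o\pi_j^{o'}}\,\Big(\frac{\bar x^o_j}{\bar x^{o'}_j}\Big)^{p/2}\qquad(o,o'\in O).\tag{2}$$
It is **$\infty$-coherent** if $0\le\alpha_i^o\le\alpha_i^{o'}\max_j(\bar x_j^o/\bar x_j^{o'})$ for all $i,o,o'$.

Thus $\infty$-coherence says that when no degree changes by more than a given factor, no attack intensity does either. For finite $O$, condition (2) is a finite-dimensional convex feasibility problem, because $\sqrt{st}$ is concave. It makes no reference to a graph or to the number of hidden arguments.

**Theorem 4.5.** *For every $1\le p\le\infty$ there is an aggregator $U^p$ of index $p$, with $U^\infty=L^\infty$, such that the following are equivalent for every $n$ and every non-empty set $O$ of observations.*

*(i) $O$ is realised by some aggregator of index at most $p$.*

*(ii) $O$ is $p$-coherent.*

*(iii) $O$ is realised by $U^p$.*

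Together, the two theorems identify a least and a greatest semantics of each index $p\ge1$.

**Corollary 4.6.** *For $1\le p\le\infty$, we have $\phi\sqsubseteq U^p$ if and only if $\operatorname{ind}(\phi)\le p$. Hence*
$$\operatorname{ind}(\phi)=p\iff L^p\sqsubseteq\phi\sqsubseteq U^p.$$
*An aggregator simulates all aggregators if and only if its index is infinite.*

**Example 4.7** (Example 3.6 cont.). Suppose that the three observations are $p$-coherent, with $p<\infty$. Take $o'$ in (2) to be the middle observation. For each outer observation $o$, the Cauchy–Schwarz inequality gives $1.5^p\le\sum_j\pi^{o'}_j(\bar x_j^o/\bar x_j^{o'})^p$. Adding the two inequalities yields
$$1.5\le\Big(\frac{2^p+2^{-p}}2\Big)^{1/p}.$$
The right-hand side increases with $p$ and equals $1.5$ at $p_*\approx2.26$. Conversely, the function
$$\alpha(x)=\Big(\frac{(5x)^{p_*}+(5x)^{-p_*}}2\Big)^{1/p_*}$$
fits the observations and is given by an $L^{p_*}$-term.

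An aggregator therefore realises these observations if and only if its index is at least $p_*$. Three answers about one argument refute both the h-categorizer and the Euclidean-based semantics, whatever the opponent's hidden arguments are.

## 5 The $L^p$-based Semantics

The next statement follows at once from Proposition 4.2, Theorem 4.3 and Corollary 4.6.

**Corollary 5.1.** *For $1\le p,q\le\infty$, we have $L^p\sqsubseteq L^q$ if and only if $p\le q$. Every aggregator with $\phi_2(1,0)=1$ and $\phi_2(1,1)\le2$ satisfies $L^1\sqsubseteq\phi\sqsubseteq L^\infty$.*

The two conditions say that a worthless second attacker has no effect, and that two equal attackers weigh at most twice as much as one. Among such semantics, the h-categorizer is the least expressive and the max-based semantics is the most expressive.

The parameters $\lambda$ and $\mu$ of [4] do not enlarge these levels. On positive weights they are constant, so an $(L^p,\lambda,\mu,A)$-based scheme has attack intensities $c_i+\|b_i\wedge x\|_p$ with $c_i\ge0$ and $b_i\succeq0$. By Theorem 3.8, $L^p$ realises it. In particular, the h-categorizer realises the card-based schemes and the schemes with remote attacks of [4].

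We can also measure the gap between levels. Consider $m$ unattacked arguments which all attack one further argument.

**Theorem 5.2.** *Let $1\le p=\operatorname{ind}(\phi)<q\le\infty$ and $m\ge2$. Consider the schemes $\sigma$ on $m+1$ arguments which are realised by $\phi$ and satisfy $\sigma(w)_j=w_j$ for $j\le m$. The least $\rho$ for which one of them satisfies*
$$\rho^{-1}\|(w_1,\dots,w_m)\|_q\le\frac{w_{m+1}}{\sigma(w)_{m+1}}-1\le\rho\,\|(w_1,\dots,w_m)\|_q\qquad(w\in W)$$
*is $\rho=m^{(1/p-1/q)/2}$.*

The optimal error depends on $\phi$ only through its index. For example, the h-categorizer can imitate the strongest of $m$ attackers within a factor $\sqrt m$, and hidden arguments cannot improve this factor.

With one visible argument, the classical synthesis of electrical networks solves the realisation problem for $L^p$ itself.

**Theorem 5.3.** *Let $1\le p<\infty$ and $n=1$. A non-empty set $O$ is realised by $L^p$ if and only if all $\alpha^o\ge0$ and every finite principal submatrix of*
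$$\left(\frac{(\alpha^o)^p+(\alpha^{o'})^p}{(x^o)^p+(x^{o'})^p}\right)_{o,o'\in O}$$
*is positive semidefinite. Moreover, $L^p$ does not simulate $U^p$.*

Thus the least and the greatest semantics of index $p\ge1$ are equivalent only when $p=\infty$.

## 6 New Gradual Semantics on Ordinary Frameworks

### 6.1 Removing attack strengths

Attack strengths are essential for the max-based semantics, which satisfies $x_i\ge w_i/2$ on ordinary frameworks. For many other semantics, repetition can take their place.

Say that $\phi$ **accumulates** if there is an unbounded sequence $(c_N)$ such that $\phi_{Nm}(x,\dots,x)=c_N\phi_m(x)$ for all $N$, $m$ and $x\in\mathbb P^m$. For $p<\infty$, the aggregator $L^p$ accumulates with $c_N=N^{1/p}$.

Take an ordinary framework with disjoint non-empty sets of arguments $V_1,\dots,V_n$, where the members of each $V_i$ have the same attackers. Give every member of $V_i$ the weight $w_i$, and give the remaining arguments fixed positive weights. The members of $V_i$ then share a degree $\sigma(w)_i$. We call $\sigma$ a **copy scheme**.

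**Theorem 6.1.** *If $\phi$ accumulates, replacing $\phi$-schemes by copy schemes in Definition 3.3 does not change which sets of observations are realised.*

### 6.2 Tilted h-categorizers

For $0<\varepsilon<1$ and $1<q\le\infty$, define the **tilted h-categorizer** by the aggregator
$$\phi_m(x)=\|x\|_1^{1-\varepsilon}\,\|x\|_q^{\varepsilon}.$$
As in the h-categorizer, strengthening any attacker strictly increases the aggregate.

**Proposition 6.2.** *The tilted h-categorizer accumulates and has index $q$.*

However small $\varepsilon$ is, this semantics simulates $L^q$. For $q=\infty$, its copy schemes on ordinary frameworks approximate exactly the $\infty$-coherent schemes. These include every scheme $\Sigma_{\phi'}(A)$, for every aggregator $\phi'$.

## 7 Conclusions

We have studied what a homogeneous weighted gradual semantics can express when part of the graph is hidden. A single number, computed from the aggregator, determines which $L^p$-based semantics it simulates. For each $p\ge1$, the inequalities of Definition 4.4 describe everything that semantics of index at most $p$ can realise. An observer can therefore test a hypothesis about an opponent's semantics without knowing the opponent's graph.

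Two questions remain open. First, at finite levels the index does not determine a semantics up to mutual simulation, and we do not know an explicit test for realisability by $L^p$ itself with several visible arguments. Second, our simulations are approximate, and we have not determined how many hidden arguments a given accuracy requires.

## Appendix A: List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal H_m$ | increasing homogeneous functions $\mathbb P^m\to\mathbb P$ |
| $\hat\psi(u)$ | $\log\psi(e^u)$ |
| $\psi^{[r]}(y)$ | $\psi(y^{1/r})^r$ |
| $S(t)$ | $\log(1+e^t)$ |
| $\Lambda_p(u)$ | $\frac1p\log\sum_je^{pu_j}$, with $\Lambda_\infty=\max$ |
| $\mathcal C(\phi)$ | limits of $\phi$-terms |
| $\alpha_i^o$ | attack intensity on $i$ in the observation $o$ |
| $\bar x$ | $(x,1/x,1)$ |
| $\delta(x,x')$ | $\lVert\log x-\log x'\rVert_\infty$ |
| $\phi'\sqsubseteq\phi$ | $\phi$ simulates $\phi'$ |

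## Appendix B: Proofs

The results are proved in the order in which they were stated, with auxiliary lemmas placed where they are needed.

### B.1 Hidden arguments

Call $g\colon\mathbb P^n\to[0,\infty)^n$ **admissible** if each $g_i$ either vanishes identically or has the form $\exp F_i(\log x)$ with $F_i\in\mathcal C_n(\phi)$. Put $\operatorname{inv}_g(x)=x\wedge(\mathbf 1+g(x))$.

**Lemma B.1.** *Let $g$ be admissible, $r=\delta(x,x')$ and $g(x)\preceq B\mathbf 1$. Then*
$$g(x')\preceq e^rg(x),\tag{3}$$
$$\delta(\operatorname{inv}_g(x),\operatorname{inv}_g(x'))\ge\log\frac{1+B}{e^{-r}+B}.\tag{4}$$

*Proof.* Inequality (3) restates the Lipschitz property. Put $s=g_i(x)$, so that $se^{-r}\le g_i(x')\le se^r$. Since $(1+s)^2\le(1+se^r)(1+se^{-r})$,
$$\Big|\log\frac{1+g_i(x')}{1+s}\Big|\le\log\frac{1+se^r}{1+s}\le\log\frac{1+Be^r}{1+B}.$$
Now (4) follows by considering a coordinate with $|\log x_i-\log x_i'|=r$. ∎

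**Proof of Proposition 3.2.** Fix visible degrees $x\in\mathbb P^n$. On the hidden degrees $y\in(0,1]^{n'}$, consider the map with coordinates $v_k/(1+f_k(x,y))$. Let $B>0$ bound all the $f_k(x,y)$. Since $S'\le B/(1+B)$ on $(-\infty,\log B]$, this map is a contraction for the complete metric $\delta$. Let $y(x)$ be its fixed point.

Starting from $y=v$, the logarithm of each coordinate of each iterate is a $\phi$-term in $\log x$. Hence $g_i(x)=f_i(x,y(x))$, for $i\le n$, defines an admissible function which is bounded on $X$. Uniqueness in Definition 2.2 gives, for $w\in W$ and $x\in X$,
$$\sigma(w)=x\iff\operatorname{inv}_g(x)=w.\tag{5}$$

This solves the inverse and reflection problems. The map $\operatorname{inv}_g$ is continuous, and $\sigma$ is continuous by (4). Since $g$ is bounded on $X$, we have $\operatorname{inv}_g(tx)\in W$ for any $x\in X$ and small $t>0$. This gives projective preference ordering. Finally, for $0<t\le1$, (3) gives
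$$\operatorname{inv}_g(tx)_i\le tx_i+x_ig_i(x)\le\operatorname{inv}_g(x)_i,$$
which proves radiality. ∎

**Proof of Theorem 3.8.** *(a), necessity.* Let the schemes $\sigma_\nu$ realise $O$, and let $g^\nu$ be their admissible functions. By (5), $g^\nu(\sigma_\nu(w^o))\to\alpha^o$. By (3), also $g^\nu(x^o)\to\alpha^o$.

If $\alpha_i^o=0$ for one $o$, then (3) shows that this holds for all $o$. Otherwise, for large $\nu$, the functions $u\mapsto\log g_i^\nu(e^u)$ lie in $\mathcal C_n(\phi)$ and are bounded at one point. By the Arzelà–Ascoli theorem, a subsequence converges to the required $F_i$.

*(a), sufficiency.* Let $\mathcal E$ be the smallest set of functions which contains the constants and all $c-S(u_j+c')$, and is closed under
$$(E_1,\dots,E_m)\mapsto c-S(\hat\phi_m(E_1,\dots,E_m)).$$
Every $E\in\mathcal E$ equals $c+\log y$, where $y$ is the degree of the root of a finite tree of hidden arguments of weight $1$ and the visible degrees are $e^u$. This follows by induction:

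- For a constant, use an unattacked root.
- For $c-S(u_j+c')$, let the visible argument $j$ attack the root with strength $e^{c'}$.
- For the last operation, take disjoint trees for $E_k=c_k+\log y_k$, and let their roots attack a new root with strengths $e^{c_k}$.

If the root is the only attacker of the visible argument $i$, with strength $e^c$, then $g_i(e^u)=e^{E(u)}$.

The closure of $\mathcal E$ is closed under adding constants. As $t\to\infty$,
$$t-S(\hat\phi_m(F_1+t,\dots,F_m+t))\to-\hat\phi_m(F_1,\dots,F_m).$$
Taking $m=1$ shows that the closure is closed under negation. It is then closed under $\hat\phi_m$ and $S$. It also contains $-u_j=\lim_t(t-S(u_j+t))$, so it equals $\mathcal C_n(\phi)$.

Approximate each $F_i$ by elements of $\mathcal E$, and leave $i$ unattacked if its intensities vanish. This gives $\phi$-schemes $\sigma_\nu$ with $g^\nu(x^o)\to\alpha^o$. Then $\operatorname{inv}_{g^\nu}(x^o)\to w^o=\operatorname{inv}_{g^\nu}(\sigma_\nu(w^o))$. Since $g^\nu(x^o)$ is bounded in $\nu$, inequality (4) gives $\sigma_\nu(w^o)\to x^o$.

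*(b)* The inclusion implies simulation by (a). Conversely, suppose $\phi'\sqsubseteq\phi$. Consider the ordinary framework whose only attacks are from $1,\dots,m$ to $m+1$. The image of its $\phi'$-scheme contains a cube $(0,c)^{m+1}$. By (a), some $F\in\mathcal C_{m+1}(\phi)$ equals $\hat\phi'_m(u_1,\dots,u_m)$ whenever all coordinates of $u$ are below $\log c$. Hence $F(u-t\mathbf 1)+t\to\hat\phi_m'(u_1,\dots,u_m)$ everywhere. Thus $\hat\phi'_m\in\mathcal C(\phi)$ for every $m$, which gives the inclusion. ∎

### B.2 The index

Call $\psi\in\mathcal H_m$ **$r$-concave** if $\psi^{[r]}$ is concave. We use three elementary facts.

- The operation $\psi\mapsto\psi^{[r]}$ commutes with composition, and a composition of increasing concave functions is concave. So $r$-concavity is preserved by composition. It is also preserved by positive rescaling of variables or values, and by limits in $\mathcal H_m$.
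- For $r<0$, a finite-valued supremum of $r$-concave functions is $r$-concave, because it corresponds to an infimum of concave functions.
- The **dual** $\psi^*(x)=1/\psi(1/x)$ is $r$-concave exactly when $\psi$ is $(-r)$-concave. Its logarithmic form is $-\hat\psi(-u)$.

We also need a calculation. Suppose $P$ is twice differentiable at $u$, with gradient $\pi$ and Hessian $H$. Put $Q(y)=\exp(rP(r^{-1}\log y))$, and take $y=e^{ru}$ and $v=r\,y\wedge d$. The chain rule gives
$$\nabla^2Q(y)[v,v]=r\,Q(y)\big(H[d,d]-r\operatorname{Var}_\pi(d)\big).\tag{6}$$

**Lemma B.2.** *If $\psi$ is $p$-biconcave, then for each $y\in\mathbb P^m$ there is a probability vector $\pi$ with*
$$\Big(\sum_j\pi_jt_j^{-p}\Big)^{-1/p}\le\frac{\psi(y\wedge t)}{\psi(y)}\le\Big(\sum_j\pi_jt_j^p\Big)^{1/p}\qquad(t\in\mathbb P^m).\tag{7}$$
*Moreover, $\hat\psi$ has a Lipschitz gradient.*

*Proof.* A supporting hyperplane of a concave function in $\mathcal H_m$ passes through the origin and has non-negative coefficients. Applying this to $\psi^{[p]}$ and $\psi^{[-p]}$ gives the two bounds, initially with two probability vectors. The bounds agree at $t=\mathbf 1$ and one lies below the other, so their gradients there agree. The two vectors are therefore equal.

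Taking logarithms in (7) and using Taylor's theorem gives
$$|\hat\psi(u+z)-\hat\psi(u)-\pi(u)\cdot z|\le\tfrac p2\|z\|_\infty^2,$$
where $u=\log y$. Hence $\pi(u)=\nabla\hat\psi(u)$. Three applications of this bound give
$$|(\pi(u+z)-\pi(u))\cdot z'|\le\tfrac p2\big(\|z+z'\|_\infty^2+\|z\|_\infty^2+\|z'\|_\infty^2\big).$$
Taking $\|z'\|_\infty=\|z\|_\infty$ shows that $\pi$ is Lipschitz. ∎

**Proof of Proposition 4.2.** (a) A function with locally Lipschitz gradient on an open convex set is concave exactly when its Hessian is negative semidefinite almost everywhere. Combine this with Lemma B.2 and with (6) for $r=\pm p$.

(b) For finite $p$, we have $\nabla^2\Lambda_p[d,d]=p\operatorname{Var}_{\nabla\Lambda_p}(d)$. The maximum is not differentiable.

(c) If $\phi_2^{[p]}$ is concave, it is superadditive by homogeneity. Passing to the boundary gives $2^p\ge\phi_2(1,1)^p\ge2\phi_2(1,0)^p=2$, so $p\ge1$. ∎

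### B.3 The simulation threshold

Let $\psi\in\mathcal H_m$. A **lower expansion** of $\hat\psi$ at $u$ is a vector $\pi$ and a symmetric bilinear form $H$ such that
$$\hat\psi(u+z)-\hat\psi(u)\ge\pi\cdot z+\tfrac12H[z,z]+o(\|z\|^2)\qquad(z\to0).\tag{8}$$
It is **exact** if (8) holds with equality. The vector $\pi$ is always a probability vector. Indeed, taking $z=\pm t\mathbf 1$ gives $\sum_j\pi_j=1$, and decreasing the single coordinate $j$ gives $\pi_j\ge0$.

**Lemma B.3.** *Let $q>0$ and suppose that $\psi$ is not $q$-concave. Then $\hat\psi$ has a lower expansion at some point with $H[d,d]>q\operatorname{Var}_\pi(d)$ for some $d$. If $\psi$ is $K$-biconcave for some finite $K$, the expansion can be chosen exact, with $\operatorname{Var}_\pi(d)>0$.*

*Proof.* The continuous function $f=\psi^{[q]}$ lies strictly below one of its chords. So there are a segment $y^0+tv$ ($0\le t\le1$) in $\mathbb P^m$, a point $t_0\in(0,1)$ and $\varepsilon>0$ with
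$$f(y^0+t_0v)=\ell(t_0)-3\varepsilon,$$
where $\ell$ is the affine function interpolating the end values. Choose a closed cylinder
$$\{y^0+tv+z:\ 0\le t\le1,\ z\perp v,\ \|z\|_2\le\rho\}\subset\mathbb P^m.$$
On it, put $Q=\ell(t)-\varepsilon t(1-t)-R\|z\|_2^2$. For large $R$, we have $f-Q>-\varepsilon$ on the boundary, whereas $f-Q<-2\varepsilon$ at $y^0+t_0v$. Hence $f-Q$ has an interior minimum.

After adding a constant, $Q$ touches $f$ from below at that point, and $\nabla^2Q[v,v]=2\varepsilon>0$. The locally defined smooth function $P(u)=q^{-1}\log Q(e^{qu})$ then touches $\hat\psi$ from below. By (6), its Taylor expansion is the required lower expansion.

Suppose now that $\psi$ is $K$-biconcave. Then $f$ has a locally Lipschitz gradient, so its Hessian fails to be negative semidefinite on a set of positive measure. By (6) and (1), at some point of twice differentiability there is a $d$ with
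$$q\operatorname{Var}_\pi(d)<H[d,d]\le K\operatorname{Var}_\pi(d).$$
This forces $\operatorname{Var}_\pi(d)>0$. ∎

The next lemma turns an expansion at one point into a global function. Its proof is a comparison argument of the kind used for monotone numerical schemes [22]. Write
$$\bar\Lambda_q(a,b)=\frac1q\log\frac{e^{qa}+e^{qb}}2.$$

**Lemma B.4.** *Let $\psi\in\mathcal H_m$ with $\hat\psi\in\mathcal C(\phi)$, and let $(\pi,H)$ be a lower expansion of $\hat\psi$ at $u$. Fix $d$ and put $V=\operatorname{Var}_\pi(d)$.*

*(a) If $q>0$ and $H[d,d]>qV$, then some $\Gamma\in\mathcal C_2(\phi)$ satisfies $\bar\Lambda_q\le\Gamma\le\max$.*

*(b) If the expansion is exact, $V>0$ and $r=H[d,d]/V>0$, then $\bar\Lambda_r\in\mathcal C_2(\phi)$.*

*Proof.* Put $M(z)=\hat\psi(u+z)-\hat\psi(u)$ and $\xi=d-(\pi\cdot d)\mathbf 1$. Then $M\in\mathcal C(\phi)$ is increasing, commutes with adding constants, and vanishes at $0$. Also $\sum_j\pi_j\xi_j^2=V$.

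*The construction.* Let $\eta=1/N$. For $\theta\in\mathbb R$ and $k\ge0$, define functions $G_k(\theta)$ of two variables $(a,b)$ as follows. For all $k$, put $G_k(\theta)=a$ if $\theta\le0$ and $G_k(\theta)=b$ if $\theta\ge1$. For $0<\theta<1$, put $G_0(\theta)=a$ and
$$G_{k+1}(\theta)=M\big(G_k(\theta+\eta\xi_1),\dots,G_k(\theta+\eta\xi_m)\big).$$
Each $G_k(\theta)$ is a finite composition of copies of $M$. It therefore belongs to $\mathcal C_2(\phi)$ and lies between $\min(a,b)$ and $\max(a,b)$. Put $\Gamma_N=G_{N^3}(1/2)$. By Arzelà–Ascoli, a subsequence converges to some $\Gamma\in\mathcal C_2(\phi)$ with $\min\le\Gamma\le\max$.

*The comparison function.* Fix $a\ne b$, since the case $a=b$ is clear. The function
$$\gamma(\theta)=\frac1q\log\big((1-\theta)e^{qa}+\theta e^{qb}\big)$$
is smooth near $[0,1]$, and satisfies $\gamma'\ne0$ and $\gamma''=-q(\gamma')^2$. Put
$$z_j=\gamma(\theta+\eta\xi_j)-\gamma(\theta)+\eta\gamma'(\theta)\,\pi\cdot d=\eta\gamma'(\theta)d_j+\tfrac12\eta^2\gamma''(\theta)\xi_j^2+O(\eta^3).$$
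By (8), uniformly for $\theta\in[0,1]$,
$$\begin{aligned}M\big((\gamma(\theta+\eta\xi_j))_j\big)-\gamma(\theta)&=M(z)-\eta\gamma'(\theta)\,\pi\cdot d\\&\ge\tfrac12\eta^2\gamma'(\theta)^2\big(H[d,d]-qV\big)+o(\eta^2).\end{aligned}\tag{9}$$
Under the hypothesis of (a), this is at least $c\eta^2$ for some $c>0$ and all large $N$.

*The comparison.* Let $I=[-\eta\|\xi\|_\infty,\,1+\eta\|\xi\|_\infty]$ and $s_k=\inf_{\theta\in I}(G_k(\theta)-\gamma(\theta))$. There is a constant $C$, independent of $k$ and of large $N$, such that $s_0\ge-C$ and $G_k-\gamma\ge-C\eta$ on $I\setminus(0,1)$. On $(0,1)$, monotonicity of $M$ and (9) give $G_{k+1}-\gamma\ge s_k+c\eta^2$. Hence
$$s_{k+1}\ge\min(-C\eta,\ s_k+c\eta^2),$$
and by induction $s_k\ge\min(-C\eta,\ -C+kc\eta^2)$. For $k=N^3$ and large $N$, we get $\Gamma_N(a,b)\ge\gamma(1/2)-C/N$. Since $\gamma(1/2)=\bar\Lambda_q(a,b)$, this proves (a).

For (b), note that $\Gamma$ does not depend on $q$, so $\Gamma\ge\bar\Lambda_q$ for all $0<q<r$. As the expansion is exact, (9) is an equality. For $q>r$ it is therefore at most $-c\eta^2$ for some $c>0$. The same induction, with suprema and reversed inequalities, gives $\Gamma\le\bar\Lambda_q$. Letting $q\to r$ from both sides gives $\Gamma=\bar\Lambda_r$. ∎

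**Lemma B.5.** *If $0<p<r<\infty$ and $\bar\Lambda_r\in\mathcal C(\phi)$, then $\bar\Lambda_p\in\mathcal C(\phi)$.*

*Proof.* For $|\beta|<1$, negations and shifts of $\bar\Lambda_r$ show that $\mathcal C(\phi)$ contains
$$J_\beta(a,b)=-\frac1r\log\Big(\frac{1+\beta}2e^{-ra}+\frac{1-\beta}2e^{-rb}\Big).$$
The function $M=\bar\Lambda_r(J_\beta,J_{-\beta})$ is smooth, symmetric and increasing, and it commutes with adding constants. Its gradient at $0$ is $(\frac12,\frac12)$. Since $J_\beta(t,-t)=\beta t-\frac r2(1-\beta^2)t^2+O(t^3)$, we have
$$M(t,-t)=\tfrac r2(2\beta^2-1)t^2+O(t^3).$$
Choose $\beta^2=(1+p/r)/2$. For $d=(1,-1)$, we get $V=1$ and $H[d,d]=p$. Now apply Lemma B.4(b). ∎

**Lemma B.6.** *If $\max\in\mathcal C_2(\phi)$, then every 1-Lipschitz function $F$ on a non-empty subset of $\mathbb R^n$ extends to an element of $\mathcal C_n(\phi)$.*

*Proof.* We use McShane's formula [12]. Choose a dense sequence $(u^l)$ in the domain of $F$. The functions $\min_{l\le k}(F(u^l)+\|u-u^l\|_\infty)$ are built from maxima, negations and shifts. They decrease with $k$ to a finite limit which extends $F$. ∎

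**Proof of Theorem 4.3.** The $m$-variable function $\Lambda_p$ is an iterate of the two-variable one. By Theorem 3.8(b), we must therefore show that $\Lambda_p\in\mathcal C_2(\phi)$ exactly when $p\le\operatorname{ind}(\phi)$.

*Sufficiency.* If $0<q<\operatorname{ind}(\phi)$, then some $\phi_m$ or its dual is not $q$-concave. The logarithmic forms of both belong to $\mathcal C(\phi)$.

Suppose that the index is infinite. For every $q>0$, Lemmas B.3 and B.4(a) give an element of $\mathcal C_2(\phi)$ within $(\log2)/q$ of $\max$. So $\max\in\mathcal C_2(\phi)$, and Lemma B.6 gives every $\Lambda_p$.

Suppose that the index is finite and $0<q<\operatorname{ind}(\phi)$. Lemmas B.3 and B.4(b) give $\bar\Lambda_r\in\mathcal C(\phi)$ for some $r>q$. Lemma B.5 then gives $\bar\Lambda_q$, and hence its shift $\Lambda_q$. The value $q=\operatorname{ind}(\phi)$ follows by taking a limit.

*Necessity.* We may assume that the index is finite. Fix $K>\operatorname{ind}(\phi)$. Convolving $\hat\phi_m$ with a smooth probability kernel of small support changes it uniformly little. The result is still increasing and commutes with adding constants. It satisfies (1) everywhere with constant $K$, because $\operatorname{Var}_\pi(d)$ is concave in $\pi$. Every element of $\mathcal C(\phi)$ is thus a limit of terms built from such smooth functions.

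We claim that every such term $F$ satisfies
$$|\nabla^2F[d,d]|\le K\big(1-(\nabla F\cdot d)^2\big)+1-\|\nabla F\|_1\qquad(\|d\|_\infty\le1).\tag{10}$$
This holds for variables and constants, and is preserved by shifts and negation. Write $b=\nabla F\cdot d$ and $s=\|\nabla F\|_1$, so that $|b|\le s\le1$.

Suppose that $F$ is a smoothed $\hat\phi_m$, with gradient $\pi$, applied to terms $F_j$ whose corresponding quantities are $b_j$ and $s_j$. Then $b=\sum_j\pi_jb_j$ and $s\le\sum_j\pi_js_j$. The chain rule gives
$$|\nabla^2F[d,d]|\le\sum_j\pi_j\big(K(1-b_j^2)+1-s_j\big)+K\Big(\sum_j\pi_jb_j^2-b^2\Big)\le K(1-b^2)+1-s.$$

For $S(F)$, put $\theta=S'(F)\in(0,1)$. The new quantities are $\theta b$ and $\theta s$, and
$$|\nabla^2S(F)[d,d]|\le\theta K(1-b^2)+\theta(1-s)+\theta(1-\theta)b^2\le K(1-\theta^2b^2)+1-\theta s.$$
This proves (10).

By (10), these terms have uniformly bounded Hessians. Any limit of them is therefore continuously differentiable, and the gradients converge locally uniformly. This excludes $\max$. If the limit is smooth, integrating (10) along segments and passing to the limit shows that it also satisfies (10). For $\Lambda_p$ at the origin, with $d=(1,-1)$, this reads $p\le K$. Finally, let $K$ decrease to $\operatorname{ind}(\phi)$. ∎

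### B.4 Coherent observations

The main step is an interpolation theorem with no loss in $p$. The use of an envelope is modelled on the $C^{1,1}$ extension formulas of [23].

**Lemma B.7.** *Let $0<p<\infty$, and let $y^o\in\mathbb P^m$ and $\beta^o>0$ be indexed by a non-empty set. There is a $p$-biconcave $\psi\in\mathcal H_m$ with $\psi(y^o)=\beta^o$ for all $o$ if and only if there are probability vectors $\pi^o$ with*
$$\Big(\frac{\beta^o}{\beta^{o'}}\Big)^{p/2}\le\sum_j\sqrt{\pi_j^o\pi_j^{o'}}\Big(\frac{y_j^o}{y_j^{o'}}\Big)^{p/2}\qquad\text{for all }o,o'.\tag{11}$$

*Proof.* Replacing $\psi$ by $\psi^{[p]}$ and the data by their $p$-th powers, we may assume $p=1$. Given probability vectors $\pi^o$, define
$$h_o(y)=\beta^o\Big(\sum_j\pi_j^o\frac{y_j^o}{y_j}\Big)^{-1},\qquad\ell_o(y)=\beta^o\sum_j\pi^o_j\frac{y_j}{y_j^o}.$$
For non-negative $a_j$ and $b_j$,
$$\inf_{y\in\mathbb P^m}\Big(\sum_ja_j/y_j\Big)\Big(\sum_jb_jy_j\Big)=\Big(\sum_j\sqrt{a_jb_j}\Big)^2.$$
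The lower bound is Cauchy–Schwarz, and it is approached at $y_j=\sqrt{(a_j+\varepsilon)/(b_j+\varepsilon)}$ as $\varepsilon\downarrow0$. Hence (11) says exactly that $h_o\le\ell_{o'}$ on $\mathbb P^m$.

If $\psi$ exists, Lemma B.2 supplies vectors with $h_o\le\psi\le\ell_{o'}$, so (11) holds.

Conversely, assume (11). The function $h=\sup_oh_o$ lies below every $\ell_{o'}$, belongs to $\mathcal H_m$, and is $(-1)$-concave. Define
$$\psi(y)=\sup\Big\{\sum_{k=1}^Nh(\lambda^k\wedge y):\ N\ge1,\ \lambda^k\in\mathbb P^m,\ \sum_k\lambda^k=\mathbf 1\Big\}.$$
Since each $\ell_{o'}$ is linear, $h\le\psi\le\ell_{o'}$. Thus $\psi\in\mathcal H_m$. Also $\psi(y^o)=\beta^o$, because $h_o(y^o)=\ell_o(y^o)=\beta^o$.

The supremum runs over all decompositions of $y$ into positive vectors. So $\psi$ is superadditive, and hence concave. For fixed $\lambda^1,\dots,\lambda^N$, the sum is a $(-1)$-concave function of $y$, because both $h$ and addition are $(-1)$-concave. The supremum $\psi$ is therefore $(-1)$-concave as well. ∎

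**Lemma B.8.** *Let $1\le p<\infty$ and $\operatorname{ind}(\phi)\le p$. Every $F\in\mathcal C_n(\phi)$ has the form $F(u)=\hat\psi(u,-u,0)$ for some $p$-biconcave $\psi\in\mathcal H_{2n+1}$.*

*Proof.* Functions of this form include the variables and constants, and are closed under shifts and under $\hat\phi_m$. For $-F$, take the dual of $\psi$ and exchange its first two blocks of variables. For $S(F)$, take $y_{2n+1}+\psi(y)$, which is $p$-biconcave because $p\ge1$. For a convergent sequence of such functions, the corresponding $\hat\psi$ are 1-Lipschitz and bounded at $0$. A subsequence converges, and its limit is $p$-biconcave. ∎

**Lemma B.9.** *For $1\le p<\infty$, there is an aggregator $U^p$ of index $p$ such that $\hat\psi\in\mathcal C(U^p)$ for every $p$-biconcave $\psi$.*

*Proof.* For each number of variables, choose a countable set which is dense in the $p$-biconcave functions for locally uniform convergence. List all the chosen functions as $\psi_2,\psi_3,\dots$, so that each occurs infinitely often and $\psi_m$ has at most $m$ variables. Regard $\psi_m$ as a function of $m$ variables which ignores the extra ones. Put
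$$\chi_m(y)=\Big(\psi_m(y)^{-p}+m^{-2}\sum_{j=1}^my_j^{-p}\Big)^{-1/p},$$
so that $\chi_m(y)^p\le m^2\min_jy_j^p$. With $R=m^3\,m!$, define $U^p_1(t)=t$ and
$$U^p_m(x)=\Big(\sum_{\tau}\chi_m\big(x_{\tau(1)}/R,\ x_{\tau(2)}/R^2,\ \dots,\ x_{\tau(m)}/R^m\big)^p\Big)^{1/p},$$
where $\tau$ runs over the permutations of $\{1,\dots,m\}$. This function is symmetric, and it is a composition of $p$-biconcave functions.

Fix a chosen function $\psi$ of $k$ variables and a point $y\in\mathbb P^k$. Let $m\to\infty$ through the indices with $\psi_m=\psi$. Pad $y$ with ones and put $x_j=R^jy_j$. The term of the identity permutation is $\chi_m(y)^p$, which tends to $\psi(y)^p$. Every other permutation has $\tau(j)<j$ for some $j$. The remaining terms therefore total at most $m!\,m^2(\max_jy_j/R)^p$, which tends to $0$.

Hence $\hat\psi\in\mathcal C(U^p)$, and by density this holds for every $p$-biconcave function. In particular $L^p\sqsubseteq U^p$, so the index is exactly $p$ by Theorem 4.3. ∎

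**Proof of Theorem 4.5.** Clearly (iii) implies (i). Under either (i) or (ii), the intensities on a given argument $i$ are all zero or all positive. Zero intensities satisfy both the coherence inequalities and the criterion of Theorem 3.8(a). So we consider an argument $i$ with positive intensities.

Let $p<\infty$. Under (i), Theorem 3.8(a) and Lemma B.8 give a $p$-biconcave $\psi$ with $\psi(\bar x^o)=\alpha_i^o$. Lemma B.7 then gives (2). Under (ii), Lemma B.7 produces such a $\psi$. By Lemma B.9, the function $\hat\psi(u,-u,0)$ lies in $\mathcal C_n(U^p)$, and Theorem 3.8(a) gives (iii).

For $p=\infty$, coherence says that $\log\alpha_i^o$ is a 1-Lipschitz function of $\log x^o$. This follows from (i) by Theorem 3.8(a). It implies (iii) by Lemma B.6 and the same theorem. ∎

**Proof of Corollary 4.6.** If $\operatorname{ind}(\phi)\le p$, then $\phi\sqsubseteq U^p$ by Theorem 4.5. If $\phi\sqsubseteq U^p$ and $q=\operatorname{ind}(\phi)>p$, then $L^q\sqsubseteq\phi\sqsubseteq U^p$, which contradicts Theorem 4.3. The remaining statements follow from Theorem 4.3 and $U^\infty=L^\infty$. ∎

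### B.5 The $L^p$-based semantics

**Proof of Theorem 5.2.** Put $\rho_0=m^{(1/p-1/q)/2}$. On $\mathbb P^m$, we have $\|w\|_q\le\|w\|_p\le\rho_0^2\|w\|_q$. The $L^p$-scheme in which $1,\dots,m$ attack $m+1$ with strength $1/\rho_0$ therefore attains $\rho_0$. It is realised by $\phi$ by Theorem 4.3.

Now let $\sigma$ attain some $\rho$. By Theorem 3.8(a), there is an admissible $g$ with $\operatorname{inv}_g\circ\,\sigma=\mathrm{id}$. So $\sigma$ is continuous by (4). Varying $w_{m+1}$ and using the intermediate value theorem shows that $D_\sigma$ contains $(0,c)^{m+1}$, where $c=1/(1+\rho m)$.

Put $F(u)=\log g_{m+1}(e^u)$. The quantity $F(u-t\mathbf 1)+t$ is non-decreasing in $t$, because $F$ is 1-Lipschitz. For large $t$, it lies within $\log\rho$ of $\Lambda_q(u_1,\dots,u_m)$. Its limit $G\in\mathcal C_{m+1}(\phi)$ therefore satisfies
$$G(u+t\mathbf 1)=G(u)+t,\qquad|G(u)-\Lambda_q(u_1,\dots,u_m)|\le\log\rho.$$
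Lemmas B.8 and B.2 give a probability vector $(\pi^+,\pi^-,\pi^0)$ with
$$e^{pG(z)}\le e^{pG(0)}\Big(\sum_j\pi_j^+e^{pz_j}+\sum_j\pi_j^-e^{-pz_j}+\pi^0\Big).$$
Taking $z=t\mathbf 1$ with $t>0$ forces $\pi^-=0$ and $\pi^0=0$. Choose $j\le m$ with $\pi^+_j\le1/m$. Set $z_j=0$ and let all other coordinates tend to $-\infty$. We obtain $\rho^{-p}\le\rho^pm^{p/q}/m$, that is, $\rho\ge\rho_0$. ∎

Let $\mathbb H$ be the open right half-plane. A **positive real** function is a holomorphic map $\mathbb H\to\mathbb H$ which is real on $\mathbb P$. We use two classical theorems.

- *Pick's theorem* [24]. Given points $z_o,a_o\in\mathbb H$, there is a holomorphic $Z\colon\mathbb H\to\mathbb H$ with $Z(z_o)=a_o$ for all $o$ if and only if the kernel $(a_o+\overline{a_{o'}})/(z_o+\overline{z_{o'}})$ is positive semidefinite. Here the bar denotes complex conjugation.
- *The Bott–Duffin theorem* [25]. Every rational positive real function is the impedance of a series-parallel network of resistors, inductors and capacitors. Equivalently, it is built from $z$ and positive constants by sums, positive multiples and reciprocals.

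**Proof of Theorem 5.3.** We first show that $F\in\mathcal C_1(L^p)$ exactly when $Z(z)=\exp(pF(p^{-1}\log z))$ extends to a positive real function.

In terms of $Z$, the operations of Definition 3.7 are positive multiples, reciprocals, the map $Z\mapsto(1+Z^{1/p})^p$, and sums. Each preserves positive real functions. For the third, this holds because the sector $|\arg\zeta|<\pi/(2p)$ is a convex cone. By Montel's theorem, a positive finite pointwise limit on $\mathbb P$ of positive real functions is again positive real.

Conversely, let $Z$ be positive real. Conjugating by $z\mapsto(z-1)/(z+1)$ gives a holomorphic self-map $s$ of the unit disc with real Taylor coefficients. For $t<1$, the Taylor polynomials of $s(t\zeta)$ of high degree also map the disc into itself. Hence $Z$ is a pointwise limit of rational positive real functions. By the Bott–Duffin theorem, these correspond to $L^p$-terms.

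If one intensity vanishes, then both realisability and the matrix condition hold exactly when all intensities vanish. Otherwise, apply Theorem 3.8(a) and Pick's theorem with $z_o=(x^o)^p$ and $a_o=(\alpha^o)^p$. Since the data are real, an interpolant can be made real on $\mathbb P$ by averaging $Z(z)$ and $\overline{Z(\bar z)}$.

For the last statement, define $\psi\in\mathcal H_2$ by
$$\hat\psi(a,b)=b+\int_0^{a-b}\theta(t)\,dt,\qquad\theta(t)=\frac1{1+e^{-p|t|}}.$$
Since $|\theta'|=p\theta(1-\theta)$ for $t\neq0$, Proposition 4.2(a) shows that $\psi$ is $p$-biconcave. By Lemma B.9 and Theorem 3.8(a), $U^p$ realises the observations with $0<x<1/4$ and $\alpha=\psi(x,e^{-3})$. This function of $x$ is not analytic at $e^{-3}$, so $L^p$ does not realise them. By Theorem 3.8, $U^p\not\sqsubseteq L^p$. ∎

### B.6 Ordinary frameworks

**Proof of Theorem 6.1.** Let $\sigma$ be a copy scheme. Apply the proof of Proposition 3.2 with all members of $V_1,\dots,V_n$ visible, and then identify the variables within each $V_i$. This gives an admissible $g$ with $\operatorname{inv}_g\circ\,\sigma=\mathrm{id}$. The necessity proof of Theorem 3.8(a) uses nothing else. So any set of observations approximated by copy schemes is realised by $\phi$.

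Conversely, take the trees constructed in the proof of Theorem 3.8(a). The function $\operatorname{neg}_t(s)=t-S(s+t)$ tends to $-s$ as $t\to\infty$. Substitute $\operatorname{neg}_t(\operatorname{neg}_t(u_j))$ for each $u_j$, where $e^t=c_N$ is large. We may then assume that the approximating frameworks have three properties:

- Each hidden argument has weight $1$ and attacks exactly one argument.
- An argument attacked by a visible argument has no other attacker.
- Every attack from a visible argument has strength $c_N$.

We show that the scheme of such a framework is a copy scheme. For each argument $i$ with hidden attackers, choose $N_i$ such that $c_{N_i}\ge a_{i,j}$ for all $j$. Replace each hidden attacker $j$ of $i$ by $N_i$ copies of weight $a_{i,j}/c_{N_i}$. Replace each visible argument by $N$ copies. Whenever $j$ attacked $i$, let every copy of $j$ attack every copy of $i$ with strength $1$.

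Let $x$ be the vector of degrees in the original framework. Assign $x_j$ to each copy of a visible argument $j$. Assign $a_{i,j}x_j/c_{N_i}$ to each copy of a hidden argument $j$ with target $i$. By symmetry, accumulation and homogeneity, the aggregate attack on every copy of an argument $k$ is $f_k(x)$. The assignment therefore solves the equations of the new framework, and by uniqueness it gives its degrees. ∎

**Proof of Proposition 6.2.** The aggregator accumulates with $c_N=N^{1-\varepsilon+\varepsilon/q}$. If $q=\infty$, then $\phi_2$ is not differentiable, so the index is infinite by Proposition 4.2(a).

Let $q<\infty$. Weighted geometric means are $r$-concave for every $r\ne0$, and both norms are $q$-biconcave. So the index is at most $q$.

For the reverse inequality, evaluate at $x=(t,1,\dots,1)\in\mathbb P^{N+1}$ with $d=(1,0,\dots,0)$, and put $\theta_s=t^s/(t^s+N)$. The gradient $\pi$ of $\hat\phi_{N+1}$ at $\log x$ has $\pi_1=(1-\varepsilon)\theta_1+\varepsilon\theta_q$. As $N\to\infty$,
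$$\frac{\nabla^2\hat\phi_{N+1}[d,d]}{\operatorname{Var}_\pi(d)}=\frac{(1-\varepsilon)\theta_1(1-\theta_1)+\varepsilon q\,\theta_q(1-\theta_q)}{\pi_1(1-\pi_1)}\longrightarrow\frac{(1-\varepsilon)t+\varepsilon q\,t^q}{(1-\varepsilon)t+\varepsilon t^q}.$$
The right-hand side tends to $q$ as $t\to\infty$. By Proposition 4.2(a), the index is at least $q$. ∎
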